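\documentclass[12pt]{article}
\usepackage[margin=1.4in]{geometry}
\usepackage{amssymb,amsthm,amsmath}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\newcommand{\mean}{\mathbb{E}}
\newcommand{\prob}{\mathbb{P}}
\newcommand{\ind}{\mathbf{1}}

\begin{document}

\title{A Short Proof of Fast Coalescence \\ for Vervaat Perpetuities}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Cloud and Huber gave a coupling from the past algorithm for the Vervaat
perpetuity with parameter $\beta$, and showed that it needs
$O(\beta\ln(\beta))$ uniforms on average.  This note gives a simpler
proof.  When the two bounding processes fail to meet, the update itself
leaves them at least $1/(\beta+1)$ apart on average.  So the chance of
failure is at most $\beta+1$ times their mean gap, which is known
exactly, and one integration finishes the argument.  The proof holds for
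all $\beta>0$ and gives an exponential tail for the running time.  An
appendix corrects a separate problem with the domination used by the
algorithm, at no cost in running time.
\end{abstract}

\section{Introduction}

The random variables to be simulated are the following.

\begin{definition}
Let $W_1,W_2,\ldots$ be independent, identically distributed (iid) copies
of a random variable $W\geq 0$ with $\mean[W]<1$.  The associated
{\em perpetuity} is
\begin{equation}
\label{EQN:perpetuity}
Y = W_1 + W_1W_2 + W_1W_2W_3 + \cdots .
\end{equation}
\end{definition}

The series has finite mean, so it converges with probability 1.  The sum
of its first $n$ terms has the same distribution as the state reached from
0 after $n$ steps of the Markov chain $x\mapsto(1+x)W$.

\subsection{Vervaat perpetuities}

\begin{definition}
For $\beta>0$, the {\em Vervaat perpetuity} is the case $W=U^{1/\beta}$,
with $U$ uniform on $[0,1]$.
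\end{definition}

In this case
\[
\prob(W\leq w)=w^\beta \quad (0\leq w\leq 1), \qquad
\rho:=\mean[W]=\frac{\beta}{\beta+1}.
\]

Devroye~\cite{devroye2001} showed how to draw $Y$ by
acceptance/rejection.  Fill and Huber~\cite{fillh2010} used dominated
coupling from the past~\cite{proppw1996,kendallm2000}, with an expected
number of steps equal to $e^{\beta\ln(\beta)+\Theta(\beta)}$.  Cloud and
Huber~\cite{cloudh2017} let the update depend on a lower bounding process,
and their main theorem reduces the cost to $O(\beta\ln(\beta))$.  Samplers
of a different kind, based on infinite divisibility, are due to
Chi~\cite{chi2012} and to Dassios, Qu and Lim~\cite{dassiosql2019}.

The purpose of this note is to prove the theorem of Cloud and Huber more
simply, in the following explicit form.

\begin{theorem}
\label{THM:main}
Let $\beta>0$, and let $T$ be the number of uniforms drawn by the
Cloud--Huber algorithm (Section~\ref{SEC:method}) when its initial number
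of steps is $\ell_0\geq 1$.  Then
\[
\mean[T]\leq 6\ell_0+12(\beta+1)\bigl(2\ln(\beta+1)+3\bigr).
\]
In particular, $\mean[T]=O(\beta\ln(\beta))$ as $\beta\to\infty$ for
$\ell_0=1$, or for any $\ell_0=O(\beta\ln(\beta))$.
\end{theorem}

The only earlier proof that I know is the one in~\cite{cloudh2017}.  It
begins with the fact that the mean gap between the bounding processes
shrinks by a factor $\rho$ at each step.  It then sets a threshold for the
gap, applies Markov's inequality above the threshold, and estimates the
chance of coupling below it.  Finally it shows that doubling the number of
steps squares the resulting error bound, and sums over the levels of the
recursion.

The contraction of the mean gap is kept here, and is proved again.  The
threshold, the two estimates around it, and the squaring argument are all
unnecessary, because an update that fails leaves a gap of its own.  This
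makes the continuous chain behave like a discrete one, where distinct
states are at distance at least 1 and a mean distance bounds a probability
directly.  That discrete argument is standard; see Propp and
Wilson~\cite{proppw1996} and Bubley and Dyer~\cite{bubleyd1997}.  On
continuous spaces, bounds of the same shape are obtained by one-shot
coupling~\cite{robertsr2002,madrass2010}, through an estimate on the
transition density.

Section~\ref{SEC:method} restates the algorithm, and
Section~\ref{SEC:runtime} contains the proof of Theorem~\ref{THM:main}.
Appendix~\ref{SEC:exact}, which that proof does not use, concerns the
distribution of the output.  It shows that the update
of~\cite{cloudh2017} is not always dominated, and that a small change
gives an exact sampler with the same bound.

\section{The method}
\label{SEC:method}

This section describes the procedure of~\cite[Section~2.4]{cloudh2017},
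with the recursion written as a loop on a single time axis.

\subsection{The dominating chain}

Put $q=(2/3)^{1/\beta}$ and
\begin{equation}
\label{EQN:x0}
x_0=\frac{1+q}{1-q}=1+\frac{2}{(3/2)^{1/\beta}-1}
\leq 1+\frac{2\beta}{\ln(3/2)}\leq 5(\beta+1).
\end{equation}
The dominating chain is the walk that moves from $d$ up to $d+1$ with
probability $1/3$, and otherwise moves to $\max(d-1,x_0-1)$.  It satisfies
detailed balance for the distribution $\pi_D(x_0-1+j)=2^{-j-1}$,
$j=0,1,\ldots$, whose mean is $x_0$.

Draw $D_0$ from $\pi_D$, and run the walk to obtain
$D_{-1},D_{-2},\ldots$.  For $t\leq 0$, draw $U_t(1)$ uniformly from
$(2/3,1]$ if $D_t>D_{t-1}$, and from $[0,2/3]$ otherwise.  Draw $U_t(2)$
uniformly from $[0,1]$, and set
\[
W_t=U_t(1)^{1/\beta},\qquad V_t=U_t(2)^{1/\beta}.
\]
This takes one uniform for $D_0$ and three for each time step.

By reversibility, $D_s,\ldots,D_0$ is a copy of the walk started from
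$\pi_D$.  Its up moves are independent events of probability $1/3$,
whatever the starting point, so the $U_t(1)$ are iid uniform.  Thus for
each fixed $s<0$,
\begin{equation}
\label{EQN:iid}
\begin{gathered}
D_s\sim\pi_D, \text{ and the variables } W_t,V_t \ (s<t\leq 0)\\
\text{are iid copies of $W$, independent of $D_s$.}
\end{gathered}
\end{equation}

\subsection{The bounding processes}

Given a lower bound $m$ on the state $x$, the update function is the
multigamma coupler~\cite{murdochg1998}
\[
\phi(x,w,v,m)=
\begin{cases}
(1+m)v & \text{if } (1+x)w\leq 1+m,\\
(1+x)w & \text{otherwise.}
\end{cases}
\]
A {\em block} of length $\ell$ runs from some time $s$ to time $s+\ell$.
Its lower and upper processes start at $m_s=0$ and $M_s=D_s$, and both are
updated by $\phi(\,\cdot\,,W_t,V_t,m_{t-1})$.  Writing $a=1+m_{t-1}$ and
$b=1+M_{t-1}$, this says
\begin{equation}
\label{EQN:step}
(m_t,M_t)=
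\begin{cases}
(aV_t,\,aV_t) & \text{if } bW_t\leq a,\\
(aV_t,\,bW_t) & \text{if } bW_t> a.
\end{cases}
\end{equation}
Hence $0\leq m_t\leq M_t$ throughout.  The block {\em fails} if
$m_{s+\ell}\neq M_{s+\ell}$.

\subsection{The algorithm}

Block $k$ has length $2^k\ell_0$.  Block 0 ends at time 0, and block $k+1$
ends where block $k$ begins.

\begin{enumerate}
\item Draw $D_0$.
\item For $k=0,1,2,\ldots$, draw the variables belonging to block $k$ and
run its bounding processes.  Stop at the first block that does not fail,
and let $y$ be the common value of its two processes at its final time.
\item Carry $y$ forward to time 0 through the blocks that failed, using
$y\leftarrow\phi(y,W_t,V_t,m_{t-1})$ with each block's own lower process.
Output $y$.
\end{enumerate}

The last line draws no new random variables.

\section{The run time}
\label{SEC:runtime}

Think of every block as having been generated, whether or not the
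algorithm reaches it.  Then~\eqref{EQN:iid} applies to each block, with no
conditioning on what happened in the others.

\begin{lemma}
\label{LEM:fail}
A block of length $\ell$ fails with probability at most
$(\beta+1)x_0\rho^\ell$.
\end{lemma}

\begin{proof}
Number the times in the block $0,\ldots,\ell$.  Condition on $a$ and $b$
in~\eqref{EQN:step}; they are independent of $(W_t,V_t)$
by~\eqref{EQN:iid}.  For $0\leq z\leq a$,
\begin{equation}
\label{EQN:scale}
\prob(bW_t\leq z\mid bW_t\leq a)=(z/a)^\beta=\prob(aV_t\leq z),
\end{equation}
so $M_t$ is distributed as $bW_t$.  The conditional mean of $M_t-m_t$ is
therefore $\rho b-\rho a=\rho(M_{t-1}-m_{t-1})$.  Since the initial gap
has mean $x_0$, the final gap has mean $x_0\rho^\ell$.

Now take $t=\ell$.  Failure is the event $F=\{bW_\ell>a\}$, which is
independent of $V_\ell$.  On this event
$M_\ell-m_\ell>a-aV_\ell\geq 1-V_\ell$.  Hence
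\[
x_0\rho^\ell=\mean[M_\ell-m_\ell]\geq\mean[(1-V_\ell)\ind(F)]
=\frac{\prob(F)}{\beta+1}. \qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{THM:main}]
Let $L$ be the length of the last block used, with $L=\infty$ if all
blocks fail.  The lengths double, so $T=1+3(2L-\ell_0)\leq 6L$.

For real $r\geq\ell_0$, exactly one block has its length in $(r/2,r]$, and
$L>r$ requires that block to fail.  By Lemma~\ref{LEM:fail},
\eqref{EQN:x0} and $\rho\leq e^{-1/(\beta+1)}$,
\begin{equation}
\label{EQN:tail}
\prob(L>r)\leq Ce^{-r/(2\beta+2)},\qquad\text{where } C=5(\beta+1)^2.
\end{equation}
Therefore
\[
\mean[L]\leq\ell_0+\int_0^\infty\min\bigl(1,Ce^{-r/(2\beta+2)}\bigr)\,dr
=\ell_0+2(\beta+1)(\ln(C)+1),
\]
and $\ln(C)+1\leq 2\ln(\beta+1)+3$.
\end{proof}

Higher moments need no further argument.  By~\eqref{EQN:tail}, $T$ is
stochastically dominated by $6\ell_0+12(\beta+1)(\ln(C)+E)$, where $E$ is
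exponential with mean 1.  So for $\ell_0=1$, every fixed moment satisfies
$\mean[T^j]=O((\beta\ln(\beta))^j)$.  The case $j=2$ has the order found
in~\cite[Lemma~6]{cloudh2017}.

No attempt was made to optimize the constants, and they are larger than
those stated in Lemmas~5 and~6 of~\cite{cloudh2017}.  The estimate for a
single block, however, is stronger than theirs.  Lemma~\ref{LEM:fail}
gives failure probability at most $\delta<1$ once
$\ell\geq(\beta+1)\ln(\delta^{-1}\beta x_0)+1$, while their Lemma~4 asks
for $\ell\geq(\beta+1)\ln(4\delta^{-2}\beta(x_0+1))+1$.

\appendix

\section{Exactness of the output}
\label{SEC:exact}

The usual proof that dominated coupling from the past is exact requires
that a chain started below $D$ stay below $D$.  Lemma~2
of~\cite{cloudh2017} checks this for $\phi$ with $m=0$, but it is false
for general $m$.  Indeed, the lower process obeys $m_t=(1+m_{t-1})V_t$,
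and so is independent of $D$.  In a block of length $\ell>x_0-1$, it ends
above $x_0-1$ whenever all the $V_t$ are close enough to 1, while $D$ ends
at $x_0-1$ with probability $1/2$.

The remedy is to let the upper process lead.  For $0\leq x\leq M$, define
\[
\psi(x,w,v,M)=
\begin{cases}
(1+M)w & \text{if } (1+M)w\leq 1+x,\\
(1+x)v & \text{otherwise.}
\end{cases}
\]

\begin{theorem}
Replace $\phi(\,\cdot\,,W_t,V_t,m_{t-1})$ by
$\psi(\,\cdot\,,W_t,V_t,M_{t-1})$ everywhere in the algorithm.  Then the
bound of Theorem~\ref{THM:main} still holds, and the output has exactly
the Vervaat distribution.
\end{theorem}

\begin{proof}
The only change to~\eqref{EQN:step} is that the common value on the event
$bW_t\leq a$ is now $bW_t$ rather than $aV_t$.  By~\eqref{EQN:scale}, the
pair $(m_t,M_t)$ has the same transition probabilities as before.  So
Lemma~\ref{LEM:fail} and the proof of Theorem~\ref{THM:main} apply
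unchanged.  In particular, the algorithm stops with probability 1.

Exactness rests on three properties.
\begin{enumerate}
\item[(i)] For fixed $0\leq x\leq M$, the variable $\psi(x,W_t,V_t,M)$ is
distributed as $(1+x)W$.  This is~\eqref{EQN:scale} with $a=1+x$ and
$b=1+M$.
\item[(ii)] The map $\psi$ is nondecreasing in $x$.  It equals
$(1+x)v<(1+M)w$ while $1+x<(1+M)w$, and equals $(1+M)w$ from then on.
\item[(iii)] $M_t\leq D_t$ throughout each block.  By induction,
$M_t=(1+M_{t-1})W_t\leq(1+D_{t-1})W_t$.  This is at most $D_t$ if $D$
moves up.  Otherwise $W_t\leq q$, and it is at most $q(2+D_t)$, which is
at most $D_t$ because $D_t\geq x_0-1=2q/(1-q)$.
\end{enumerate}

Fix $k$, and let $-n$ be the time at which block $k$ begins.  Set
$X_{-n}=0$, and update $X$ through blocks $k,\ldots,0$ by $\psi$, using
each block's own upper process.  By (ii) and (iii), $X$ enters every block
between 0 and $D$, and stays between that block's bounding processes.  So
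whenever the algorithm stops at one of the blocks $0,\ldots,k$, its output
is $X_0$.

The past of $X$, $M$ and $D$ from time $-n$ to time $t-1$ is determined by
$D_{-n}$ and the $(W_r,V_r)$ with $-n<r<t$.  By~\eqref{EQN:iid} and (i),
$X$ is therefore a copy of the chain $x\mapsto(1+x)W$, and $X_0$ is
distributed as the sum of the first $n$ terms of~\eqref{EQN:perpetuity}.
As $k\to\infty$, this sum converges to $Y$, and the probability that $X_0$
is the output tends to 1.
\end{proof}

\end{document}
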